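# MASSART'S STRONG APPROXIMATION FOR MULTIVARIATE EMPIRICAL PROCESSES, VIA BROWNIAN EXIT TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the empirical process of $n$ independent uniform points of $[0,1]^d$, $d\ge 2$, indexed by a class of sets satisfying the uniform Minkowski condition. Massart (1989) coupled it with a Brownian bridge, with exponential tail bounds. His rate is $n^{-1/(2d)}(\log n)^{3/2}$ for suitably measurable Vapnik–Červonenkis classes, and $n^{-(1-\zeta)/(2d)}\log n$ for classes with bracketing entropy of exponent $0<\zeta<1$. We give a short proof of this theorem, with the same hypotheses and conclusion. One Brownian motion is attached to each dyadic box. Read at a stopping time, it gives a Haar coefficient of the empirical process. Read at the mean of that time, it gives the corresponding coefficient of the bridge. No quantile coupling, Komlós–Major–Tusnády estimate or Poissonization is used.

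*Key words and phrases.* Empirical process, strong approximation, Skorokhod embedding, Haar basis, exponential martingale.

## 1. Introduction.

*Definitions and notation.* Throughout, $d\ge2$ and $x_1,x_2,\dots$ are independent points with the uniform law $P$ on $[0,1]^d$. The underlying probability space $\Omega$ also carries a uniform variable on $[0,1]$ independent of these points. We write
$$P_n=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad Z_n=\sqrt n\,(P_n-P),\qquad Ln=\log\max(n,e).$$
Sets are identified with their indicators, and $\Pr^*$ is outer probability.

DEFINITION 1. A *Brownian bridge* on a class of square integrable functions is a centered Gaussian process $Z$ with $EZ(f)Z(g)=P(fg)-P(f)P(g)$. The standard deviation of $Z(f)-Z(g)$ is denoted by $\rho_P(f,g)$.

*Some bibliography.* Three lines of work are relevant here.

**1.1. Massart's proof.** Theorem 1 below is Theorem 1 of Massart (1989). The original proof Poissonizes the sample, arranges the cells of a grid in a sequence, and applies a set-indexed extension of the partial sum theorem of Komlós, Major and Tusnády (KMT) (1975, 1976). That extension rests on the KMT estimates for conditional quantile transformations. For Euclidean balls, the power of $n$ cannot be improved [Beck (1985)].

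**1.2. Haar expansions.** Rio (1994) and Koltchinskii (1994) work directly with a Haar expansion of the empirical measure and treat classes of functions; see Cattaneo and Yu (2024) for extensions. For Vapnik–Červonenkis classes satisfying bounded variation conditions, Rio obtains the sharper rate $n^{-1/(2d)}\sqrt{Ln}$. These are the closest predecessors of our proof, and we take the Haar expansion from them.

This approach has two substantial steps. The first is a sharp comparison of binomial and normal quantiles, such as Tusnády's lemma [see Bretagnolle and Massart (1989)]. The second controls the dependent errors produced at the different levels of the expansion. Chatterjee (2012) and Krishnapur (2020) give other routes to sharp one-dimensional couplings.

**1.3. Embeddings.** The embedding of Skorokhod (1965) was applied to the empirical distribution function by Brillinger (1969) and Kiefer (1972). For a sum of $m$ terms its error is about $m^{1/4}$ [Kiefer (1969)], far larger than that of KMT. Bonnerjee and Karmakar (2026) observe that an error of this order is absorbed by a surface term when $d\ge2$. Their work concerns rectangular sums of random fields and uses a Yurinskii coupling.

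*Statement of results.* Let $\mathscr S$ be a class of Borel subsets of $\mathbb R^d$, and let $A^\varepsilon$ be the open $\varepsilon$-neighborhood of $A$ in the supremum norm.

DEFINITION 2. The *uniform Minkowski condition* (UM) holds with constant $K$ if $P((\partial S)^\varepsilon)\le K\varepsilon$ whenever $S\in\mathscr S$ and $0<\varepsilon\le1$.

Another norm would only change $K$. We take $K\ge1$, so that the inequality holds for every $\varepsilon>0$. The size of $\mathscr S$ is restricted by one of the following hypotheses.

- $H(0)$: The class $\mathscr S$ has finite Vapnik–Červonenkis dimension $v$. Moreover, it is the image of a Suslin space $\Gamma$ under a map $\psi$ for which $(x,\gamma)\mapsto 1_{\psi(\gamma)}(x)$ is jointly measurable.
- $H(\zeta)$, $0<\zeta<1$: For some $K'$ and every $0<\varepsilon\le1$, there is a family of at most $\exp(K'\varepsilon^{-\zeta})$ Borel sets which supplies each $S\in\mathscr S$ with a bracket $A^-\subset S\subset A^+$ such that $P(A^+\setminus A^-)\le\varepsilon$.

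**THEOREM 1** (Massart). *Suppose that $d\ge2$ and that $\mathscr S$ satisfies UM and $H(\zeta)$, where $0\le\zeta<1$. Put*
$$a_n=n^{-1/(2d)}\sqrt{Ln}\quad(\zeta=0),\qquad a_n=n^{-(1-\zeta)/(2d)}\quad(\zeta>0).$$
*For each $n\ge1$ one can define on $\Omega$ a Brownian bridge $Z^{(n)}$, with almost all paths uniformly continuous on $(\mathscr S,\rho_P)$, so that*
$$\Pr{}^*\Big(\sup_{S\in\mathscr S}|Z_n(S)-Z^{(n)}(S)|\ge a_n(t+C\,Ln)\Big)\le\Lambda e^{-\theta t}\qquad\text{for all }t>0.$$
*The positive constants $C,\Lambda,\theta$ depend only on $\mathscr S$ and its parameters $d,\zeta$.*

Taking $t=2Ln/\theta$ and applying the Borel–Cantelli lemma gives the almost sure form.

**COROLLARY 1.** *Under the same hypotheses, $\sup_{\mathscr S}|Z_n-Z^{(n)}|=O(a_nLn)$ almost surely.*

COMMENTS. (a) What is new is the coupling of Section 3 and its analysis. We embed a simple random walk in Brownian motion separately in each dyadic box. The two steps described in 1.2 are then replaced by the generating function of a binomial law (Lemma 2) and the exponential martingale (Lemma 3).

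(b) Besides standard properties of Brownian motion [see Revuz and Yor (1999)], we quote only Bernstein's inequality, the trace and covering bounds for Vapnik–Červonenkis classes, Dudley's continuity criterion and the transfer lemma. Each is stated where it is used. None of them is a Gaussian approximation result.

(c) We do not treat Massart's companion theorems on Kiefer processes and partial sums. Nor do we recover Rio's logarithmic factor, or the KMT rate for $d=1$.

Section 2 reduces the problem to a finite class by routine chaining. Section 3 constructs the coupling, and Section 4 combines the two.

## 2. Approximation with finite classes of step functions.

Fix $n$, put $\delta=n^{-1/d}$, and define $J$ by $2^{J-1}\le n<2^J$. Then $J\le3Ln$. From now on $C$ denotes a constant depending only on $\mathscr S,d,\zeta$, which may change from line to line.

NOTATION. The *dyadic boxes* form a binary tree whose root $]0,1]^d$ has depth $0$. A box $Q$ of depth $j$ is divided into a lower half $Q^-$ and an upper half $Q^+$ by bisecting coordinate number $1+(j\bmod d)$. A box of depth $j$ thus has volume $2^{-j}$ and diameter less than $2^{1-j/d}$.

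Say that $S$ *cuts* $Q$ if $Q$ meets both $S$ and its complement. Being connected, $Q$ then meets $\partial S$, so it lies in the $2^{1-j/d}$-neighborhood of $\partial S$. Under UM, therefore,
$$S\text{ cuts at most }2K\,2^{j(1-1/d)}\text{ boxes of depth }j.\tag{2.1}$$
Let $f_S$ be the function equal to $P(S\cap Q)/P(Q)$ on each box $Q$ of depth $J$. It agrees with $1_S$ on the boxes that are not cut, so
$$P|1_S-f_S|\le 2K\delta.\tag{2.2}$$

Assume $H(\zeta)$ and put $\varepsilon_k=2^{-k}\delta$ for $k\ge0$. Choose maps $S\mapsto S_k$ from $\mathscr S$ onto finite subclasses $\mathscr S_k$ such that
$$P(S\triangle S_k)\le\varepsilon_k,\qquad \log|\mathscr S_k|\le\begin{cases}C(k+Ln),&\zeta=0,\\ C\varepsilon_k^{-\zeta},&\zeta>0.\end{cases}\tag{2.3}$$
For $\zeta=0$ this is possible because a Vapnik–Červonenkis class has $\varepsilon$-nets in $L^1(P)$ of cardinality at most $C\varepsilon^{-C}$ [Dudley (1978)]. For $\zeta>0$, assign an $\varepsilon_k$-bracket to each set, and select one representative among the sets assigned to each bracket. Finally, let $\Pi S=f_{S_0}$.

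**LEMMA 1.** *Assume UM and $H(\zeta)$. Let $Y$ be either $Z_n$ or a Brownian bridge on $\mathscr S\cup\Pi\mathscr S$ that is almost surely continuous on $(\mathscr S,\rho_P)$. Then, for $u\ge Ln$,*
$$\Pr{}^*\Big(\sup_{S\in\mathscr S}|Y(S)-Y(\Pi S)|>Cu\,\delta^{(1-\zeta)/2}\Big)\le Ce^{-u}.$$

PROOF. For $|g|\le1$ and $y>0$, Bernstein's inequality [Boucheron, Lugosi and Massart (2013), Theorem 2.10] gives
$$\Pr\big(|Z_n(g)|>\sqrt{2yP(g^2)}+y/\sqrt n\big)\le2e^{-y}.\tag{2.4}$$
A centered normal variable of variance at most $P(g^2)$ obeys the same bound without the term $y/\sqrt n$. Set
$$y_k=(k+1)u\,\varepsilon_k^{-\zeta},\qquad w_k=(k+1)u\,\varepsilon_k^{(1-\zeta)/2}.$$
Then $\sqrt{y_k\varepsilon_k}\le w_k$, $\ \sum_k e^{-y_k}\le2e^{-u}$ and $\sum_kw_k\le Cu\,\delta^{(1-\zeta)/2}$.

Let $\ell$ be the first index with $n\varepsilon_\ell^{1+\zeta}\le1/2$. Since $n\delta^{1+\zeta}\ge1$, we have $n\varepsilon_k^{1+\zeta}\ge1/8$ for all $k\le\ell$. Hence $y_k/\sqrt n\le3w_k$ for these $k$.

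Write $S_{-1}=\Pi S$. For $k\ge0$, (2.2) and (2.3) show that $g=S_k-S_{k-1}$ satisfies $|g|\le1$ and $P(g^2)\le C\varepsilon_k$, and that the pair $(S_k,S_{k-1})$ takes at most $e^{Cy_k}$ values. Apply (2.4), or its Gaussian version, with $y$ a large enough multiple of $y_k$. Outside an event of probability at most $4e^{-u}$, we get
$$\sup_S|Y(S_k)-Y(S_{k-1})|\le Cw_k\tag{2.5}$$
for all $k\ge0$ if $Y$ is a bridge, and for $0\le k\le\ell$ if $Y=Z_n$. For a bridge, summation and continuity finish the proof.

For $Z_n$ there remains the term
$$|Z_n(S)-Z_n(S_\ell)|\le\sqrt n\,P_n(S\triangle S_\ell)+\sqrt n\,\varepsilon_\ell.$$
The choice of $\ell$ gives $\sqrt n\,\varepsilon_\ell\le w_\ell$. So it suffices to prove that, outside an event of probability at most $2e^{-u}$,
$$\sup_S\sqrt n\,P_n(S\triangle S_\ell)\le Cw_\ell.\tag{2.6}$$

*Case $\zeta>0$.* The set $S\triangle S_\ell$ lies in $A=A^+\setminus A^-$, where $(A^-,A^+)$ is the common bracket of $S$ and $S_\ell$. There are at most $e^{Cy_\ell}$ such sets $A$, each of measure at most $\varepsilon_\ell$. As in (2.5), they all satisfy $|Z_n(A)|\le Cw_\ell$ with the required probability. Since $\sqrt nP_n(A)\le Z_n(A)+w_\ell$, (2.6) follows.

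*Case $\zeta=0$.* We use the double sample argument of Vapnik and Červonenkis (1971), as in Haussler and Welzl (1987). Let $\mathscr A$ consist of the sets $S\triangle S'$, with $S,S'\in\mathscr S$, of measure at most $1/(2n)$. It contains every $S\triangle S_\ell$. The class $\mathscr S$ has at most $(2n+1)^v$ traces on $2n$ points [Sauer (1972)], so $\mathscr A$ has at most $(2n+1)^{2v}$.

Let $F$ be the event that some $A\in\mathscr A$ contains at least $y$ of $x_1,\dots,x_n$. Let $F'$ be the event that some $A\in\mathscr A$ does so and also avoids $x_{n+1},\dots,x_{2n}$. Both are projections of measurable sets along the Suslin space $\Gamma^2$, hence universally measurable. A fixed $A\in\mathscr A$ avoids the second sample with probability at least $1/2$, so $\Pr(F)\le2\Pr(F')$.

Now exchange $x_i$ and $x_{n+i}$ with probability $1/2$, independently for each $i$. This preserves the joint law. A given trace of at least $y$ points ends up entirely in the first sample with probability at most $2^{-y}$. Thus $\Pr(F)\le2(2n+1)^{2v}2^{-y}$, which is at most $2e^{-u}$ for $y=Cu$. Since $u/\sqrt n\le3w_\ell$, (2.6) follows. □

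*Why a crude coupling will be enough.* A box of depth $j$ holds about $m=n2^{-j}$ points. Skorokhod embedding makes an error of variance about $\sqrt m$ on its Haar coefficient. These errors will be martingale differences, so their variances add. By (2.1), depth $j$ then contributes about $\sqrt n\,2^{j(1/2-1/d)}$. When $d\ge2$ and $j<J$, this is at most $n\delta$, which is the order of the variance already lost in (2.2). The next section turns this count into an inequality.

## 3. An exponential inequality via Brownian exit times.

**THEOREM 2.** *Let $d\ge2$ and $n\ge1$. On a suitable probability space there are independent points $x_1,\dots,x_n$ with law $P$ and a Brownian bridge $Z$ on $L^2(P)$ with the following property. If $\mathscr C$ is a nonempty finite class of Borel sets satisfying UM with constant $K\ge1$, and if $u\ge Ln$, then*
$$\Pr\Big(\max_{S\in\mathscr C}|Z_n(f_S)-Z(f_S)|>5\sqrt{K\delta\,u\,(u+\log|\mathscr C|)\,Ln}\Big)\le600\,e^{-u}.$$

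PROOF OF THEOREM 2. Take independent standard Brownian motions $W_Q$, one for each dyadic box $Q$. Let $\tau_Q(0)=0$, and let $\tau_Q(k)$ be the first time after $\tau_Q(k-1)$ at which $W_Q$ is at distance $1$ from $W_Q(\tau_Q(k-1))$. By the strong Markov property, the steps
$$\sigma_Q(k)=W_Q(\tau_Q(k))-W_Q(\tau_Q(k-1))$$
are independent fair signs. The durations $\tau_Q(k)-\tau_Q(k-1)$ are independent copies of the exit time $\tau$ of Brownian motion from $]-1,1[$. We recall that $E\tau=1$ and $Ee^\tau=1/\cos\sqrt2<7$.

*The sample.* Send $n$ particles down the tree from the root, in order, according to this rule:

> The $k$th particle to visit $Q$ moves to $Q^+$ if $\sigma_Q(k)=1$, and to $Q^-$ otherwise.

[Storing a stack of instructions at each site is a familiar device; see Diaconis and Fulton (1991).] Let $x_i$ be the point common to the closures of the boxes visited by particle $i$.

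Prescribing the first $j$ moves of all the particles determines which sign each move uses, and no sign is used twice. It therefore amounts to prescribing the values of $nj$ specified signs, an event of probability $2^{-nj}$. So all the moves are independent and fair. They are the binary digits of the coordinates of $x_1,\dots,x_n$, and these points are consequently independent with law $P$. Almost surely, $x_i\in Q$ exactly when particle $i$ visits $Q$.

The number $N_Q$ of visits to $Q$ is binomial with parameters $n$ and $P(Q)$. The rule also shows that
$$N_Q\text{ is a function of the motions }W_R,\ R\supsetneq Q.\tag{3.1}$$
Put
$$T_Q=\tau_Q(N_Q),\qquad m_Q=nP(Q),\qquad h_Q=1_{Q^+}-1_{Q^-}.$$
Adding up the signs used at $Q$ gives
$$\sqrt n\,Z_n(h_Q)=N_{Q^+}-N_{Q^-}=W_Q(T_Q).\tag{3.2}$$

*The bridge.* The constant $1$ and the Haar functions $h_Q$ form an orthogonal basis of $L^2(P)$, with $P(h_Q^2)=P(Q)$. Let $c_Q(f)=P(fh_Q)/P(Q)$. We replace the random time in (3.2) by its mean $m_Q$, and define
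$$Z(f)=\frac1{\sqrt n}\sum_Qc_Q(f)\,W_Q(m_Q).$$
By Parseval's identity the series converges in quadratic mean, and the Gaussian process $Z$ has covariance
$$\sum_Qc_Q(f)c_Q(g)P(Q)=P(fg)-P(f)P(g).$$
Thus $Z$ is a Brownian bridge.

Let $\mathscr T$ be the set of boxes of depth less than $J$. It has fewer than $2n$ elements, and $m_Q\ge1$ for each of them. Since $f_S=P(S)+\sum_{Q\in\mathscr T}c_Q(S)h_Q$, we obtain
$$D(S):=\sqrt n\,\big(Z_n(f_S)-Z(f_S)\big)=\sum_{Q\in\mathscr T}c_Q(S)\big(W_Q(T_Q)-W_Q(m_Q)\big).\tag{3.3}$$

*Two lemmas.* The first says that the times $T_Q$ and $m_Q$ are close. The second says that their differences play the role of variances in (3.3).

**LEMMA 2.** *For $Q\in\mathscr T$, $\ E\exp\big(|T_Q-m_Q|/\sqrt{m_Q}\big)\le2e^5$.*

PROOF. For $|s|\le1$, the exponential series gives
$$Ee^{s\tau}\le1+s+s^2E(e^\tau-1-\tau)\le1+s+5s^2.$$
By (3.1), the binomial variable $N_Q$ is independent of $W_Q$. Therefore
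$$Ee^{sT_Q}=\big(1+P(Q)(Ee^{s\tau}-1)\big)^n\le\exp(m_Qs+5m_Qs^2).$$
Multiply by $e^{-sm_Q}$, take $s=\pm m_Q^{-1/2}$, and add the two inequalities. □

**LEMMA 3.** *For any real numbers $b_Q$,*
$$E\prod_{Q\in\mathscr T}\exp\Big(b_Q\big(W_Q(T_Q)-W_Q(m_Q)\big)-\tfrac12b_Q^2\,|T_Q-m_Q|\Big)\le1.$$

PROOF. Let $W$ be a Brownian motion, $T$ a finite stopping time and $m\ge0$ a constant. The process $G=1_{[0,T]}-1_{[0,m]}$ is predictable, and
$$\int_0^\infty G\,dW=W(T)-W(m),\qquad\int_0^\infty G^2\,ds=|T-m|.$$
The stochastic exponential of $b\int G\,dW$ is a positive supermartingale starting at $1$. By Fatou's lemma,
$$E\exp\big(b(W(T)-W(m))-\tfrac12b^2|T-m|\big)\le1.\tag{3.4}$$

List the boxes of $\mathscr T$ by nondecreasing depth, and condition on the motions listed before $Q$. By (3.1), this fixes $N_Q$ and all the earlier factors of the product. Under this conditioning $W_Q$ is still a Brownian motion, and $T_Q$ is one of its stopping times. By (3.4), the factor indexed by $Q$ has conditional expectation at most $1$. Integrating out the factors from last to first proves the lemma. □

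*End of the proof of Theorem 2.* Let $\Theta$ be the event that $|T_Q-m_Q|\le2u\sqrt{m_Q}$ for every $Q\in\mathscr T$. Lemma 2 and Markov's inequality give
$$\Pr(\Theta^c)\le2n\cdot2e^5e^{-2u}\le4e^5e^{-u}.$$

Fix $S\in\mathscr C$. We have $|c_Q(S)|\le1$, and $c_Q(S)=0$ unless $S$ cuts $Q$. Hence, on $\Theta$, (2.1) yields
$$\sum_{Q\in\mathscr T}c_Q(S)^2|T_Q-m_Q|\le4Ku\sqrt n\sum_{j<J}2^{j(1/2-1/d)}\le12Ku\,n\delta\,Ln=:V.$$
In the last step, each of the $J\le3Ln$ terms is at most $n^{1/2-1/d}$ because $d\ge2$.

Lemma 3 with $b_Q=\lambda c_Q(S)$ now gives $E\big(e^{\lambda D(S)}1_\Theta\big)\le e^{\lambda^2V/2}$ for every real $\lambda$. Choosing $\lambda=\pm\sqrt{2y/V}$, we get
$$\Pr\big(\{|D(S)|>\sqrt{2Vy}\}\cap\Theta\big)\le2e^{-y},\qquad y>0.$$
Take $y=u+\log|\mathscr C|$ and sum over $S\in\mathscr C$. Since $\sqrt{24}<5$ and $4e^5+2<600$, the theorem follows. □

## 4. Strong approximation of the empirical process.

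Two standard facts put a continuous bridge on the given space $\Omega$.

*Transfer* [Kallenberg (2002), Theorem 6.10]. Let $(\xi,\eta)$ be a random element of a product of two Polish spaces. Suppose that $\Omega$ carries a copy $\xi'$ of $\xi$ and a uniform variable independent of $\xi'$. Then it carries an $\eta'$ such that $(\xi',\eta')$ has the law of $(\xi,\eta)$.

*Continuity* [Dudley (1967)]. Let $N(r)$ be the covering numbers of the index set of a centered Gaussian process, for the pseudometric given by the standard deviation of increments. If $\int_0^1\sqrt{\log N(r)}\,dr<\infty$, the process has a modification whose paths are almost surely uniformly continuous for that pseudometric.

PROOF OF THEOREM 1. Apply the transfer lemma with $\xi$ the sample of Section 3 and $\eta=(W_Q)_Q$. We may then suppose that the motions $W_Q$ are defined on $\Omega$ and almost surely produce the given points $x_1,\dots,x_n$. Let $Z$ be the bridge constructed from them.

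Since $\rho_P(S,S')^2\le P(S\triangle S')$ and $\zeta<1$, (2.3) shows that Dudley's integral for $(\mathscr S,\rho_P)$ is finite. We therefore modify $Z$ on $\mathscr S$ so that it is uniformly continuous there, and call the result $Z^{(n)}$. This does not affect Theorem 2, which involves only finitely many values of $Z$. For $S\in\mathscr S$, write $Z_n(S)-Z^{(n)}(S)=D_1+D_2+D_3$, where
$$D_1=Z_n(S)-Z_n(\Pi S),\qquad D_2=Z_n(\Pi S)-Z^{(n)}(\Pi S),\qquad D_3=Z^{(n)}(\Pi S)-Z^{(n)}(S).$$
Let $u\ge Ln$. The bounds below hold for all $S$ simultaneously, outside an event of probability at most $Ce^{-u}$.

*Control of $D_1$ and $D_3$.* By Lemma 1, $|D_1|+|D_3|\le Cu\,\delta^{(1-\zeta)/2}\le Cua_n$.

*Control of $D_2$.* Theorem 2 with $\mathscr C=\mathscr S_0$ gives
$$D_2^2\le C\delta u\,(u+\log|\mathscr S_0|)\,Ln.$$
If $\zeta=0$, then $\log|\mathscr S_0|\le C\,Ln\le Cu$, so $D_2^2\le C\delta u^2Ln=Cu^2a_n^2$.

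If $\zeta>0$, then $\log|\mathscr S_0|\le C\delta^{-\zeta}$. We have both $Ln\le C\delta^{-\zeta}$ and $Ln\le u$, so $(u+\log|\mathscr S_0|)Ln\le Cu\,\delta^{-\zeta}$. Hence $D_2^2\le Cu^2\delta^{1-\zeta}=Cu^2a_n^2$.

Altogether, there is a constant $C_0$, depending only on $\mathscr S,d,\zeta$, such that
$$\Pr{}^*\Big(\sup_{\mathscr S}|Z_n-Z^{(n)}|>C_0\,a_nu\Big)\le C_0e^{-u}\qquad\text{for all }u\ge Ln.$$
The bridge $Z^{(n)}$ does not depend on $u$. Taking $u=Ln+t/C_0$ proves Theorem 1 with $C=2C_0$, $\Lambda=C_0$ and $\theta=1/C_0$. □
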